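\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tT}{\mathrm{T}}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
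\title{Superpolynomial Lower Bounds for Proximal Neural Networks (PNNs) and Applications in Certified Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal neural networks (PNNs) and other networks with orthogonal or spectrally normalized weights
are Lipschitz continuous by construction.
Recently, networks of this kind were shown to approximate every nonexpansive map on a compact set.
This leaves open whether the constraints can force a network to be much larger
than an unconstrained one with the same Lipschitz constant.

In this paper, we prove that they can.
We show that the means of a PNN with $S$ neurons under two $t$-wise uniform distributions on $\{-1,1\}^d$
differ by at most $\epsilon\sqrt d$ once $t$ exceeds a fixed polynomial in $\log S$ and $1/\epsilon$.
For infinitely many $d$, this yields a proximity operator which agrees on $[-1,1]^d$
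with an unconstrained ReLU network of polynomial size,
while every PNN approximating it on this cube with Euclidean error $\sqrt d/200$
has at least $\exp(d^{1/3-o(1)})$ neurons.
We also obtain two classes of points which a $1$-Lipschitz ReLU network of polynomial size separates
with a margin of order $\sqrt d$, whereas PNNs of polynomial size have certified accuracy
at most $\frac12+o(1)$ at this radius.
The examples come from error-correcting codes.
The bounds need no complexity assumption, hold at every depth,
and extend to spectrally normalized networks with arbitrary componentwise $1$-Lipschitz activation functions.
\end{abstract}

%---------------------------------------
\section{Introduction}
%---------------------------------------
In recent years, neural networks with a guaranteed Lipschitz constant have become a standard tool
for robust classification \cite{TSS2018}, generative modeling \cite{MKKY2018} and Plug-and-Play algorithms \cite{HNS2021}.
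Since computing the Lipschitz constant of a given network is NP-hard \cite{VS2018},
the guarantee is usually built into the layers.
Proximal neural networks (PNNs), introduced by Hasannasab et al.\ \cite{HHNPSS2020},
use layers $T^\tT\sigma(Tx+b)$, where $T$ or $T^\tT$ has orthonormal columns.
Other constructions rely on spectral normalization \cite{MKKY2018}, sorting \cite{ALG2019},
gradient steps \cite{MDAA2022} or semidefinite conditions \cite{FRHMP2019,WM2023}.
Hertrich and Steidl \cite{HS2020} trained PNNs with their inertial stochastic PALM algorithm (iSPALM).
They motivated the orthogonality constraints by the gain in stability over unconstrained networks of comparable size.
This raises the converse question.
If a small unconstrained network solves a task and happens to be $1$-Lipschitz,
is there a PNN of comparable size which does nearly as well?
If not, then no training algorithm can make up for the constraints.

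Earlier work on the expressivity of such networks is mainly concerned with density.
Obstructions for the ReLU were found by Huster et al.\ \cite{HCC2018}, Anil et al.\ \cite{ALG2019}
and Neumayer et al.\ \cite{NGBU2023}.
They concern either exact representation or constraints in the maximum norm.
For the latter norm, further limitations were derived in \cite{ZJHW2022} by means of Boolean functions.
In the Euclidean norm, Murari et al.\ \cite{MFS2025} treated scalar functions.
Very recently, Goujon \cite{G2026} and Murari et al.\ \cite{MFS2026} proved that networks with spectral norm constraints
are dense in the set of all nonexpansive maps on a compact set.
The role of the depth is studied in \cite{Depth2027}.
Density does not answer the above question.
Neither do lower bounds based on the metric entropy of the Lipschitz ball,
since these affect unconstrained networks as well.

In this paper, we give a negative answer.
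We consider all networks whose Lipschitz bound $\Lambda$ is proved by adding one inequality per neuron and a sum of squares.
Our main result, Theorem~\ref{thm:main}, says that such a network $\Phi$ with $S$ neurons fulfills
\begin{equation}\label{eq:intro}
\|\E_\mu\Phi-\E_\nu\Phi\|\le C\Lambda\sqrt d\,\Big(\frac{\log^3(St)\log^2 t}{t}\Big)^{1/8}
\end{equation}
for any distributions $\mu,\nu$ on $\{-1,1\}^d$ under which every $t\ge2$ coordinates are independent and uniform.
Here $C$ is an absolute constant, and the depth is arbitrary.
General $1$-Lipschitz functions violate \eqref{eq:intro} even if $t$ is proportional to $d$,
and the decoder of a suitable code provides such a function with a small ReLU network.
For infinitely many $d$, we obtain in this way a $1$-Lipschitz function and a proximity operator
with ReLU networks of polynomial size on $[-1,1]^d$,
whose approximation on this cube with error $\sqrt d/200$ requires
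$$
\Lambda^8\log^3(Sd)\ge c\,d/\log^2 d .
$$
The admitted error is a fixed fraction of the diameter of the cube.
For $\Lambda=1$, at least $\exp(d^{1/3-o(1)})$ neurons are needed.
With polynomially many neurons, the guaranteed constant must exceed the true one by a factor $d^{1/8-o(1)}$.
We are not aware of an earlier superpolynomial separation of this kind
for the Euclidean norm and unrestricted depth.

Our strategy is borrowed from lower bounds for linear programs.
Following Yannakakis \cite{Y1991}, a small program yields a short nonnegative decomposition of a kernel,
which one refutes by a signed measure, see \cite{CLRS2016,KMR2017}.
Such decompositions were related to the size of Boolean formulas by Hrube\v s \cite{H2012},
and C.~Hertrich and Loho \cite{HL2024} used extension complexity to bound the size of monotone and input convex networks.
Our signed measure is a low-degree truncation of a noise kernel,
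as in the pseudo-calibration method of Barak et al.\ \cite{BHKKMP2019},
which Brown-Cohen and Raghavendra \cite{BR2020} applied to linear programs for random constraint satisfaction problems.
The new step is Theorem~\ref{thm:positive}, which shows that this truncation is almost positive
under \emph{every} $t$-wise uniform distribution with sufficiently large $t$.
We prove it by approximating the resolvents of a smoothed function by polynomials.
Transferring $L^2$ approximations to $t$-wise uniform distributions is the method of Bazzi \cite{B2009}
and Braverman \cite{B2010} for circuits of bounded depth,
and comparing derivatives with function values is familiar from work on polynomial threshold functions, see e.g.\ \cite{KM2022}.
Decodable codes were used before as examples in robust classification \cite{DNV2019}
and against low-degree tests \cite{HW2021}.

The outline is as follows.
Section~\ref{sec:prelim} collects facts on functions on the discrete cube.
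In Section~\ref{sec:pnn}, we recall PNNs and introduce Lipschitz certificates.
Section~\ref{sec:noise} deals with the truncated noise operator, and Section~\ref{sec:analysis} contains the proof of \eqref{eq:intro}.
In Section~\ref{sec:appl}, we derive the lower bounds for approximation and classification.
Open questions are discussed in Section~\ref{sec:concl}.
Two auxiliary constructions are postponed to the appendix.

%---------------------------------------
\section{Preliminaries}\label{sec:prelim}
%---------------------------------------
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm,
$|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms of vectors,
and $s_\pm\coloneqq\max(\pm s,0)$.
Logarithms are natural.
The \emph{proximity operator} of a proper, convex, lower semicontinuous function $\varphi$ is
$x\mapsto\argmin_y\{\frac12\|x-y\|^2+\varphi(y)\}$. It is nonexpansive.
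If $\Pi_K$ is the orthogonal projection onto a nonempty closed convex set $K$, then, by Moreau's decomposition,
$\mathrm{Id}-\Pi_K$ is the proximity operator of the support function of $K$.

Let $\B\coloneqq\{-1,1\}^d$ and $[d]\coloneqq\{1,\dots,d\}$.
For $u\colon\B\to\R$, the mean $\E u$ and the norms $\|u\|_r$ refer to the uniform distribution.
With $\chi_A(x)\coloneqq\prod_{i\in A}x_i$ and $\hat u(A)\coloneqq\E(u\chi_A)$, we have
$u=\sum_{A\subseteq[d]}\hat u(A)\chi_A$.
We denote by $u^{=m}$ and $u^{\le m}$ the parts of this sum with $|A|=m$ and $|A|\le m$,
and say that $u$ has \emph{degree} at most $m$ if $u=u^{\le m}$.
For $\rho\in[0,1]$, the \emph{noise operator} is
$$
N_\rho u\coloneqq\sum_{A\subseteq[d]}\rho^{|A|}\hat u(A)\chi_A .
$$
The value $N_\rho u(x)$ is the mean of $u$ after each coordinate of $x$ has been resampled independently with probability $1-\rho$.
In particular, $N_\rho$ preserves upper and lower bounds.
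We need the following classical inequalities, see \cite[Chapter 9]{OD2014}.

\begin{Proposition}[Hypercontractivity]\label{prop:hyper}
For $u\colon\B\to\R$, we have:
\begin{enumerate}[(i)]
\item If $u$ has degree at most $m$ and $r\ge2$, then $\|u\|_r\le(r-1)^{m/2}\|u\|_2$.
\item If $0<\delta\le1$, then $\|N_{\sqrt\delta}u\|_2\le\|u\|_{1+\delta}$, and hence
$\|u^{=m}\|_2\le\delta^{-m/2}\|u\|_{1+\delta}$.
\end{enumerate}
\end{Proposition}

If $q$ and $u$ have degrees at most $j$ and $m$, where $24\le j\le m$, then H\"older's inequality
with exponents $2+2m/j$ and $2+2j/m$ and part (i) give
\begin{equation}\label{eq:product}
\|qu\|_2\le\big(1+\tfrac{2m}{j}\big)^{j/2}\big(1+\tfrac{2j}{m}\big)^{m/2}\|q\|_2\|u\|_2
\le\big(\tfrac{3\e^2m}{j}\big)^{j/2}\|q\|_2\|u\|_2\le m^{j/2}\|q\|_2\|u\|_2 .
\end{equation}

Next, let $x^{\oplus A}$ arise from $x$ by changing the signs of the coordinates in $A$.
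We use the commuting \emph{difference operators} $\partial_iu(x)\coloneqq\frac12\big(u(x)-u(x^{\oplus\{i\}})\big)$ and set
$$
\partial_A\coloneqq\prod_{i\in A}\partial_i,\qquad
|\nabla^nu|(x)\coloneqq\Big(\sum_{|A|=n}\big(\partial_Au(x)\big)^2\Big)^{1/2}.
$$
Since $\partial_A\chi_B=\chi_B$ for $A\subseteq B$ and $\partial_A\chi_B=0$ otherwise, we have
\begin{equation}\label{eq:sobolev}
\E\big(|\nabla^nu|^2\big)=\sum_{m\ge n}\binom mn\|u^{=m}\|_2^2 .
\end{equation}
Iterating $\partial_i(vu)(x)=v(x)\partial_iu(x)+\partial_iv(x)u(x^{\oplus\{i\}})$, we obtain the product rule
\begin{equation}\label{eq:leibniz}
\partial_B(vu)(x)=\sum_{A\subseteq B}\partial_Av(x)\,(\partial_{B\setminus A}u)(x^{\oplus A}).
\end{equation}

\begin{Definition}
A probability distribution $\mu$ on $\B$ is called \emph{$t$-wise uniform}
if $\E_\mu\chi_A=0$ for all $A$ with $1\le|A|\le t$.
Equivalently, any set of at most $t$ coordinates is uniformly distributed.
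\end{Definition}

For such $\mu$, we have
\begin{equation}\label{eq:transfer}
\E_\mu u=\E u\quad\text{and}\quad\E_\mu(u^2)=\|u\|_2^2\qquad\text{for all $u$ of degree at most }t/2 .
\end{equation}

%---------------------------------------
\section{PNNs and Lipschitz Certificates}\label{sec:pnn}
%---------------------------------------
In this section, we recall PNNs and isolate the only property of them which enters our proofs.

\subsection{PNNs}
Let $\sigma\colon\R\to\R$ be nondecreasing and $1$-Lipschitz with $\sigma(0)=0$,
e.g.\ the ReLU $s\mapsto s_+$ or the ELU used in \cite{HS2020}. It acts on vectors componentwise.
A \emph{PNN} is a map
\begin{equation}\label{eq:pnn}
\Phi=W_1\circ\Phi_L\circ\dots\circ\Phi_1\circ W_0,\qquad\Phi_l(u)\coloneqq T_l^\tT\sigma(T_lu+b_l),
\end{equation}
where $T_l\in\R^{n_l\times N}$ has orthonormal columns or rows and $b_l\in\R^{n_l}$.
We admit nonexpansive affine maps $W_0\colon\R^d\to\R^N$ and $W_1\colon\R^N\to\R^m$,
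so that the inner dimension $N$ is arbitrary.
The number of \emph{neurons} is $n_1+\dots+n_L$.
By an \emph{unconstrained ReLU network} we mean a composition of arbitrary affine maps and componentwise ReLUs.

\subsection{Lipschitz Certificates}
We call $g,h\colon\R^d\to\R$ \emph{comonotone} if $(g(x)-g(y))(h(x)-h(y))\ge0$ for all $x,y\in\R^d$.

\begin{Definition}[Lipschitz Certificate]\label{def:cert}
A map $\Phi\colon\R^d\to\R^m$ has a \emph{certificate with constant $\Lambda>0$ and size $S$}
if there exist a map $\psi$ from $\R^d$ into some Euclidean space and comonotone pairs $(g_l,h_l)$, $l=1,\dots,S$,
such that for all $x,y\in\R^d$,
\begin{equation}\label{eq:cert}
\Lambda^2\|x-y\|^2-\|\Phi(x)-\Phi(y)\|^2
=\|\psi(x)-\psi(y)\|^2+\sum_{l=1}^S\big(g_l(x)-g_l(y)\big)\big(h_l(x)-h_l(y)\big).
\end{equation}
\end{Definition}

Clearly, such a map is $\Lambda$-Lipschitz, and the size can be increased by adding zero terms.
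Nothing is assumed about the regularity or the computability of $\psi$, $g_l$ and $h_l$.

\begin{Proposition}[Calculus of Certificates]\label{prop:cert}
\begin{enumerate}[(i)]
\item An affine map $x\mapsto Wx+b$ with $\|W\|\le\Lambda$ has a certificate with constant $\Lambda$ and size $0$.
\item Let $\sigma_i\colon\R\to\R$ be $1$-Lipschitz, and let at most $S$ of these functions differ from the identity.
Then $x\mapsto(\sigma_i(x_i))_{i}$ has a certificate with constant $1$ and size $S$.
\item Let $\Phi_i$ have certificates with constants $\Lambda_i$ and sizes $S_i$, $i=1,2$.
Whenever they are defined, $\Phi_2\circ\Phi_1$ and $\Phi_1+\Phi_2$ have certificates of size $S_1+S_2$
with constants $\Lambda_1\Lambda_2$ and $\Lambda_1+\Lambda_2$, respectively.
\item Let $\sigma$ be nondecreasing and $1$-Lipschitz, let $z\colon\R^d\to\R^S$ fulfill $z(x)=\sigma(Ux+Vz(x)+b)$,
and let $\Phi(x)=Wx+W'z(x)+b'$. Assume that for some $\lambda\in[0,\infty)^S$ the quadratic form
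$$
Q(\xi,\zeta)\coloneqq\Lambda^2\|\xi\|^2-\|W\xi+W'\zeta\|^2-\sum_{l=1}^S\lambda_l\,\zeta_l\,(U\xi+V\zeta-\zeta)_l
$$
is positive semidefinite. Then $\Phi$ has a certificate with constant $\Lambda$ and size $S$.
\end{enumerate}
In particular, a PNN with $S$ neurons has a certificate with constant $1$ and size $S$.
\end{Proposition}

\begin{proof}
For (i), take $\psi(x)=(\Lambda^2I-W^\tT W)^{1/2}x$.
For (ii), take $g_i(x)=x_i+\sigma_i(x_i)$ and $h_i(x)=x_i-\sigma_i(x_i)$, which are both nondecreasing in $x_i$.

For the composition in (iii), add $\Lambda_2^2$ times the identity \eqref{eq:cert} for $\Phi_1$
to the identity for $\Phi_2$ at the points $\Phi_1(x),\Phi_1(y)$.
For the sum, let $\Lambda\coloneqq\Lambda_1+\Lambda_2$.
Adding the two identities with weights $1/\Lambda_i$ shows that $(\Phi_1/\sqrt{\Lambda_1},\Phi_2/\sqrt{\Lambda_2})$
has a certificate with constant $\sqrt\Lambda$.
Now compose it with the linear map $(u,v)\mapsto\sqrt{\Lambda_1}u+\sqrt{\Lambda_2}v$ of norm $\sqrt\Lambda$.

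For (iv), write $Q=\|M\cdot\|^2$ with a matrix $M$ and take
$\psi(x)=M(x,z(x))$, $g_l=\lambda_lz_l$ and $h_l(x)=(Ux+Vz(x)+b)_l-z_l(x)$.
Both $g_l$ and $h_l$ are nondecreasing functions of $(Ux+Vz(x)+b)_l$.
The last assertion follows from (i)--(iii).
\end{proof}

\begin{Remark}[Other Architectures]\label{rem:arch}
Parts (i)--(iii) cover all feed-forward networks with componentwise $1$-Lipschitz activation functions,
including learned splines with any number of knots. Here $\Lambda$ is the product of the spectral norms of the weights.
They also cover the convolutional and scaled PNNs from \cite{HNS2021}.
Sorting two numbers amounts to one absolute value between two orthogonal maps,
so that GroupSort \cite{ALG2019} on a group of $n$ entries has a certificate with constant $1$ and size $\binom n2$.
Part (iv) is the semidefinite condition from \cite{FRHMP2019} with diagonal multipliers,
on which the networks in \cite{WM2023} are based.
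For the residual layer $x-2U^\tT\sigma(Ux+b)$ with $\|U\|\le1$ from \cite{MDAA2022},
it holds with $\Lambda=1$ and $\lambda_l=4$, since then $Q=4\|\zeta\|^2-4\|U^\tT\zeta\|^2$.
\hfill$\Box$
\end{Remark}

%---------------------------------------
\section{The Truncated Noise Operator}\label{sec:noise}
%---------------------------------------
Throughout this section, we fix real numbers $k\ge3$ and $0<\vartheta\le\frac12$ and set
\begin{equation}\label{eq:param}
\eta\coloneqq\e^{-k},\qquad\rho\coloneqq1-\vartheta,\qquad
\beta\coloneqq\frac{4\sqrt k}{\vartheta},\qquad j\coloneqq\Big\lceil\frac{4k}{\vartheta}\Big\rceil .
\end{equation}
Note that $j\ge8k\ge24$ and $1\le\beta\le j$.
For $w\colon\B\to[0,1]$, the polynomial $(N_\rho w)^{\le j}$ is close in $L^2$ to the nonnegative function $N_\rho w$.
Hence its negative part is small under the uniform distribution.
A $t$-wise uniform distribution may live on an exponentially small part of $\B$, where the two functions need not be close.
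We will show that the negative part is small there as well.

\subsection{Reciprocals of Smoothed Functions}
We start by bounding the differences of a smoothed function by the function itself.

\begin{Lemma}\label{lem:relative}
Let $w\colon\B\to[0,1]$, $s\ge\eta$ and $v\coloneqq N_\rho w+s$. Then
$|\nabla^iv|(x)\le\beta^iv(x)$ for all $x\in\B$ and $i\ge1$.
\end{Lemma}

\begin{proof}
Set $\omega\coloneqq w+s$, so that $v=N_\rho\omega$ and $\max\omega/\min\omega\le1+\e^k\le\e^{2k}$.
Fix $x\in\B$ and let $I\subseteq[d]$ be a random set which contains each index independently with probability $\vartheta$.
Let $\omega_I(y)$ be the value of $\omega$ at the point which agrees with $y$ on $I$ and with $x$ outside of $I$.
Then $\hat\omega_I(A)=\sum_{B:\,B\cap I=A}\hat\omega(B)\chi_{B\setminus A}(x)$, and therefore
$$
\E_I\,\hat\omega_I(A)=\vartheta^{|A|}\sum_{B\supseteq A}\rho^{|B|-|A|}\hat\omega(B)\chi_{B\setminus A}(x)
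=\Big(\frac\vartheta\rho\Big)^{|A|}\chi_A(x)\,\partial_Av(x).
$$
For $A=\emptyset$, this reads $v(x)=\E_I\|\omega_I\|_1$.
For $|A|=i$, the triangle inequality gives $|\nabla^iv|(x)\le\vartheta^{-i}\E_I\|\omega_I^{=i}\|_2$.
With $\delta\coloneqq1/(2k)$, we have
$$
\|\omega_I\|_{1+\delta}^{1+\delta}\le\|\omega_I\|_\infty^\delta\|\omega_I\|_1\le\e\,\|\omega_I\|_1^{1+\delta}.
$$
Thus Proposition~\ref{prop:hyper}(ii) yields $\|\omega_I^{=i}\|_2\le\e\,(2k)^{i/2}\|\omega_I\|_1$.
Taking the mean over $I$ and using $\e\sqrt2\le4$, we obtain the assertion.
\end{proof}

Although $v$ may be as small as $\e^{-k}$, the number $\beta$ grows only like $\sqrt k$.
This makes $1/v$ smooth as well.

\begin{Lemma}\label{lem:reciprocal}
Let $v$ be as in Lemma~\ref{lem:relative} and $u\coloneqq1/v$. Then, for all integers $m\ge n\ge1$,
$$
\|u^{=m}\|_2\le\frac1s\Big(\frac{2\beta n}{\sqrt m}\Big)^n .
$$
\end{Lemma}

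\begin{proof}
Let $a_n\coloneqq\max_x|\nabla^nu|(x)$, so that $a_0\le1/s$.
Since $vu=1$, the product rule \eqref{eq:leibniz} gives for $|B|=n\ge1$ that
$$
\partial_Bu(x)=-\sum_{i=1}^nX_{B,i},\qquad
X_{B,i}\coloneqq\sum_{A\subseteq B,\,|A|=i}\frac{\partial_Av(x)}{v(x)}\,(\partial_{B\setminus A}u)(x^{\oplus A}).
$$
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:relative},
$$
\sum_{|B|=n}X_{B,i}^2\le\binom ni\sum_{|A|=i}\Big(\frac{\partial_Av(x)}{v(x)}\Big)^2\,|\nabla^{n-i}u|(x^{\oplus A})^2
\le\binom ni\beta^{2i}a_{n-i}^2 .
$$
Hence $a_n\le\sum_{i=1}^n\binom ni^{1/2}\beta^ia_{n-i}$.
Since $\sum_{i\ge1}2^{-i}/\sqrt{i!}\le1$, induction shows that $a_n\le\sqrt{n!}\,(2\beta)^n/s$.
By \eqref{eq:sobolev}, we have $\binom mn\|u^{=m}\|_2^2\le a_n^2$.
It remains to use $\binom mn\ge(m/n)^n$ and $n!\le n^n$.
\end{proof}

\subsection{Almost Positivity}
We come to the central step.
If $q+s$ has an approximate inverse of low degree and moderate norm, then $q$ is rarely close to $-s$.
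By \eqref{eq:transfer}, the existence of such an inverse carries over to $t$-wise uniform distributions.
Letting $s$ vary, we exclude the negative values of $q$.

\begin{Theorem}[Almost Positivity]\label{thm:positive}
There is an absolute constant $C_0$ with the following property.
Let the parameters be given by \eqref{eq:param} and let $\mu$ be $t$-wise uniform with
\begin{equation}\label{eq:t}
t\ge C_0\,k^3\vartheta^{-4}\log^2(k/\vartheta).
\end{equation}
Then $t\ge2j$, and for every $w\colon\B\to[0,1]$ the polynomial $q\coloneqq(N_\rho w)^{\le j}$ fulfills
$\E_\mu(q_-)\le7\eta$.
\end{Theorem}

\begin{proof}
1. We set
$$
n\coloneqq\lceil6j\log j\rceil,\qquad J\coloneqq\lceil(2\e\beta n)^2\rceil .
$$
Then $J\ge n\ge j+4$. Further, $2\e\beta n\le39j^2\log j\le j^4$, so that $J\le j^8$.
Since $j\le5k/\vartheta$ and $k/\vartheta\ge6$, we can choose $C_0$ such that \eqref{eq:t} implies $t\ge2(j+J)$.

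2. Let $p\coloneqq N_\rho w$. Then $\|q\|_2\le1$ and $\|q-p\|_2\le\rho^j\le\eta^4$.
For $s\ge\eta$, we define
$$
u_s\coloneqq\frac1{p+s},\qquad H_s\coloneqq u_s^{\le J},\qquad r_s\coloneqq(q+s)H_s-1 .
$$
We have $\|H_s\|_2\le\|u_s\|_2\le1/s$ and
$$
r_s=(q-p)u_s-\sum_{m>J}(q+s)\,u_s^{=m}.
$$
The first term has $L^2$ norm at most $\eta^4/s\le\eta^3$.
For the sum, we use \eqref{eq:product}, Lemma~\ref{lem:reciprocal} and $2\beta n\le\sqrt J/\e$ to get
\begin{align*}
\sum_{m>J}\|(q+s)u_s^{=m}\|_2
&\le\frac{1+s}{s}\sum_{m>J}m^{j/2}\,\e^{-n}\Big(\frac Jm\Big)^{n/2}
\le\frac2\eta\,J^{j/2}\e^{-n}\sum_{m>J}\Big(\frac Jm\Big)^2\\
&\le\frac2\eta\,J^{j/2+1}\e^{-n}\le\frac2\eta\,j^{4j+8-6j}\le\frac2\eta\,j^{-j}\le\eta^3,
\end{align*}
where the last step follows from $j\ge8k$. Thus $\|r_s\|_2\le2\eta^3$.
The functions $q$, $H_s$ and $r_s$ have degree at most $j+J\le t/2$. Consequently, \eqref{eq:transfer} gives
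\begin{equation}\label{eq:three}
\E_\mu(q^2)\le1,\qquad\E_\mu(H_s^2)\le s^{-2},\qquad\E_\mu(r_s^2)\le4\eta^6 .
\end{equation}

3. Let $G\coloneqq\{x\in\B:\eta\le q_-(x)\le1/\eta\}$.
For $x\in G$ and $s\in[q_-(x),q_-(x)+\eta^3]$, we have $|q(x)+s|\le\eta^3$, and hence
$$
1=\big((q(x)+s)H_s(x)-r_s(x)\big)^2\le2\eta^6H_s(x)^2+2r_s(x)^2 .
$$
This interval has length $\eta^3$ and is contained in $[\eta,2/\eta]$.
Integrating over $s$ and then with respect to $\mu$, we obtain from \eqref{eq:three} that
$$
\eta^3\mu(G)\le2\int_\eta^{2/\eta}\big(\eta^6s^{-2}+4\eta^6\big)\,\mathrm{d}s\le18\eta^5 .
$$
Outside of $G$, we have $q_-\le\eta+\eta q^2$. By the Cauchy--Schwarz inequality, we conclude that
$$
\E_\mu(q_-)\le2\eta+\sqrt{\mu(G)}\le(2+\sqrt{18})\,\eta\le7\eta . \qedhere
$$
\end{proof}

%---------------------------------------
\section{Analysis of Certified Networks}\label{sec:analysis}
%---------------------------------------
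For integers $S\ge1$ and $t\ge2$, we abbreviate
$$
\varepsilon(S,t)\coloneqq\Big(\frac{\log^3(St)\log^2t}{t}\Big)^{1/8}.
$$
If a distribution $\mu$ could be coupled to the uniform one such that coupled points are close,
then all Lipschitz functions would have similar means under both.
In general, there is no such coupling.
The next lemma provides a signed one, which is sufficient for functions with a short certificate.

\begin{Lemma}[Signed Coupling]\label{lem:coupling}
There is an absolute constant $C_1\ge2$ with the following property.
Let $S\ge1$, $t\ge2$ and $\epsilon\coloneqq C_1\varepsilon(S,t)\le1$, and let $\mu$ be $t$-wise uniform.
Then there exists a linear functional $\cE$ on the functions of $(x,y)\in\supp\mu\times\B$
such that for all $a,w\colon\B\to\R$:
\begin{enumerate}[(i)]
\item $\cE[a(x)]=\E_\mu a$ and $\cE[w(y)]=\E w$,
\item $\cE[(a(x)-w(y))^2]\ge0$,
\item $\cE[\|x-y\|^2]=\frac12\epsilon^2d$,
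\item $\cE[a(x)w(y)]\ge-\frac{\epsilon^2}{16S}$ if $a$ and $w$ take values in $[0,1]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. We use \eqref{eq:param} with $\vartheta\coloneqq\epsilon^2/4$ and $k\coloneqq\log(112S/\epsilon^2)\ge3$,
and check \eqref{eq:t}.
From $t\ge\epsilon^8t=C_1^8\log^3(St)\log^2t$ and $C_1\ge2$, we get $\epsilon^{-2}\le t$ and $\log(St)\le t$.
Hence $k\le8\log(St)$ and $k/\vartheta\le32t^2\le t^7$.
The right-hand side of \eqref{eq:t} is therefore at most
$$
8^3\,4^4\,7^2\,C_0\,\epsilon^{-8}\log^3(St)\log^2t=8^3\,4^4\,7^2\,C_0\,C_1^{-8}\,t,
$$
which does not exceed $t$ if $C_1$ is large enough.

2. We define
$$
\cE[F]\coloneqq\sum_{x\in\supp\mu}\,\sum_{y\in\B}\mu(x)\,2^{-d}\,F(x,y)\sum_{|A|\le j}\rho^{|A|}\chi_A(x)\chi_A(y).
$$
Then $\cE[a(x)w(y)]=\E_\mu(aq)$ with $q\coloneqq(N_\rho w)^{\le j}$.
By \eqref{eq:transfer}, we have $\E_\mu q=\E w$ and $\E_\mu(q^2)\le\|w\|_2^2$.
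This gives (i), and further
$$
\cE[(a(x)-w(y))^2]=\E_\mu(a^2)-2\E_\mu(aq)+\|w\|_2^2\ge\E_\mu\big((a-q)^2\big)\ge0 .
$$
Since $\cE[x_iy_i]=\rho$, we get $\cE[\|x-y\|^2]=2\vartheta d$, which is (iii).
Finally, in the situation of (iv), Theorem~\ref{thm:positive} yields
$\E_\mu(aq)\ge-\E_\mu(q_-)\ge-7\e^{-k}=-\epsilon^2/(16S)$.
\end{proof}

Now we can prove our main result.

\begin{Theorem}[Means of Certified Networks]\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $\Phi\colon\R^d\to\R^m$ have a certificate with constant $\Lambda$ and size $S\ge1$,
and let $\mu,\nu$ be $t$-wise uniform distributions on $\B$ with $t\ge2$. Then
$$
\|\E_\mu\Phi-\E_\nu\Phi\|\le C\Lambda\sqrt d\;\varepsilon(S,t).
$$
In particular, this holds with $\Lambda=1$ for every PNN with at most $S$ neurons.
\end{Theorem}

\begin{proof}
After dividing $\Phi$ by $\Lambda$, we may assume that $\Lambda=1$.
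We show that the left-hand side is at most $2\epsilon\sqrt d$ with $\epsilon\coloneqq C_1\varepsilon(S,t)$.
For $\epsilon>1$, this is clear, since $\B$ has diameter $2\sqrt d$.
So let $\epsilon\le1$ and let $\cE$ be given by Lemma~\ref{lem:coupling}.
By the triangle inequality, it suffices to prove that $\Delta\coloneqq\E_\mu\Phi-\E\Phi$ has norm at most $\epsilon\sqrt d$.

1. Consider one summand $D(x,y)=(g(x)-g(y))(h(x)-h(y))$ in \eqref{eq:cert}, restricted to $\B\times\B$.
All terms on the right-hand side of \eqref{eq:cert} are nonnegative, so that $D\le4d$.
By comonotonicity, a maximizer $x^+$ of $g+h$ on $\B$ maximizes both $g$ and $h$,
and a minimizer $x^-$ of $g+h$ minimizes both.
Hence the rectangle $\Omega\coloneqq[g(x^-),g(x^+)]\times[h(x^-),h(x^+)]$ has area $D(x^+,x^-)\le4d$.
With the level sets $A_r\coloneqq\{x\in\B:g(x)>r\}$ and $B_s\coloneqq\{x\in\B:h(x)>s\}$, we can write
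$$
D(x,y)=\int_\Omega\big(1_{A_r}(x)-1_{A_r}(y)\big)\big(1_{B_s}(x)-1_{B_s}(y)\big)\,\mathrm{d}(r,s).
$$
One of the sets $A_r$, $B_s$ contains the other,
since $x\in A_r\setminus B_s$ and $y\in B_s\setminus A_r$ would give $D(x,y)<0$.
Thus, with $X\coloneqq A_r\cap B_s$ and $Y\coloneqq\B\setminus(A_r\cup B_s)$, the integrand equals
$1_X(x)1_Y(y)+1_Y(x)1_X(y)$.
Now Lemma~\ref{lem:coupling}(iv) implies
\begin{equation}\label{eq:neuron}
\cE[D]\ge-4d\cdot2\cdot\frac{\epsilon^2}{16S}=-\frac{\epsilon^2d}{2S}.
\end{equation}

2. We apply $\cE$ to \eqref{eq:cert}.
Using Lemma~\ref{lem:coupling}(ii) for the components of $\psi$, Lemma~\ref{lem:coupling}(iii) and \eqref{eq:neuron}, we obtain
$$
\cE\big[\|\Phi(x)-\Phi(y)\|^2\big]\le\frac{\epsilon^2d}{2}+S\,\frac{\epsilon^2d}{2S}=\epsilon^2d .
$$
On the other hand, parts (ii) and (i) of the lemma give
$$
0\le\cE\big[\|\Phi(x)-\Delta-\Phi(y)\|^2\big]=\cE\big[\|\Phi(x)-\Phi(y)\|^2\big]-\|\Delta\|^2 .
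$$
Hence $\|\Delta\|^2\le\epsilon^2d$.
\end{proof}

\begin{Remark}[Linear Programs]
Lemma~\ref{lem:coupling} also limits linear relaxations.
Let $\mu$ be $t$-wise uniform, $t\ge2$, and let $\supp\mu\subseteq Q\subseteq[-1,1]^d$,
where $Q$ is a linear image of a polyhedron given by $S\ge1$ inequalities and any number of equations.
Then the $\ell_1$ distance of a uniformly drawn $y\in\B$ from $Q$ fulfills
$$
\E\dist_1(y,Q)\le\epsilon^2d,\qquad\epsilon\coloneqq C_1\varepsilon(S,t).
$$
For $\epsilon>1$ this is trivial, since $\E|x-y|_1=d$ for each $x\in\B$.
Otherwise, linear programming duality gives for $x\in\supp\mu$ and $y\in\B$ that
$$
\tfrac12\|x-y\|^2-\dist_1(y,Q)=\max_{z\in Q}\langle z,y\rangle-\langle x,y\rangle=\sum_{l=1}^Sa_l(x)w_l(y),
$$
where $a_l(x)\ge0$ are the slacks at a preimage of $x$ and $w_l(y)\ge0$ are optimal multipliers, cf.\ \cite{Y1991}.
Each product is at most $2d$, so that $\max a_l\cdot\max w_l\le2d$.
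Applying $\cE$, we get $\E\dist_1(y,Q)\le\epsilon^2d/4+\epsilon^2d/8$.
\hfill$\Box$
\end{Remark}

%---------------------------------------
\section{Applications}\label{sec:appl}
%---------------------------------------
In this section, we construct small unconstrained networks which are $1$-Lipschitz
and violate the conclusion of Theorem~\ref{thm:main}.
We need the following standard fact on algebraic geometry codes, see Appendix~\ref{app:code} for a proof.

\begin{Lemma}\label{lem:code}
For infinitely many multiples $d$ of $96$, there exists a set $\cC\subset\B$ such that
\begin{enumerate}[(i)]
\item the uniform distribution on $\cC$ is $d/24$-wise uniform,
\item distinct elements of $\cC$ differ in at least $d/16$ coordinates,
\item there is a map $\Dec\colon\B\to\cC$, computed by a Boolean circuit of size $d^{O(1)}$,
with $\Dec(z)=c$ whenever $z$ and $c\in\cC$ differ in at most $d/48$ coordinates.
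\end{enumerate}
\end{Lemma}

For the rest of this section, let $d$ and $\cC$ be as in the lemma, and set $\gamma\coloneqq d/96$. We define
\begin{gather*}
f(x)\coloneqq\frac1{\sqrt d}\max_{c\in\cC}\big(\gamma-|x-c|_1\big)_+,\\
P\coloneqq\mathrm{Id}-\Pi_K,\qquad K\coloneqq\{x\in\R^d:\langle x,c\rangle\le d-\gamma\text{ for all }c\in\cC\}.
\end{gather*}
The function $f$ is $1$-Lipschitz on $\R^d$, and $P$ is a proximity operator.
Distinct elements of $\cC$ have $\ell_1$ distance at least $12\gamma$.
Thus, if $f(x)>0$, there is exactly one $c(x)\in\cC$ with $|x-c(x)|_1<\gamma$.

\begin{Lemma}\label{lem:prox}
Let $x\in[-1,1]^d$. Then $P(x)=f(x)\,c(x)/\sqrt d$ if $f(x)>0$, and $P(x)=0$ otherwise.
In particular, $|P(x)|_1/\sqrt d=\|P(x)\|=f(x)$.
\end{Lemma}

\begin{proof}
On the cube, we have $\langle x,c\rangle=d-|x-c|_1$. Hence $f(x)=0$ means that $x\in K$.
Otherwise, $x$ violates only the constraint belonging to $c=c(x)$.
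Its projection onto this half-space is $x'\coloneqq x-\lambda c$ with $\lambda\coloneqq f(x)/\sqrt d\le\gamma/d$.
For $c'\in\cC\setminus\{c\}$, we have
$\langle x',c'\rangle\le d-|x-c'|_1+\gamma\le d-10\gamma$.
Thus $x'\in K$, so that $x'=\Pi_K(x)$.
\end{proof}

Both maps have small unconstrained networks.

\begin{Lemma}\label{lem:relu}
There exist unconstrained ReLU networks with $d^{O(1)}$ neurons
which coincide with $f$ on $\R^d$ and with $P$ on $[-1,1]^d$, respectively.
\end{Lemma}

The networks are constructed in Appendix~\ref{app:relu}.
Finally, let $\cC'$ arise from $\cC$ by changing the signs of the first $d/48$ coordinates.
Let $\mu$ and $\nu$ be the uniform distributions on $\cC$ and $\cC'$, and set $\pi\coloneqq\frac12(\mu+\nu)$.
Both $\mu$ and $\nu$ are $d/24$-wise uniform.
By Lemma~\ref{lem:code}(ii), each element of $\cC'$ differs from each element of $\cC$ in at least $d/48$ coordinates. Therefore
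\begin{equation}\label{eq:values}
f=\sqrt d/96\quad\text{on }\cC,\qquad f=0\quad\text{on }\cC' .
\end{equation}

\subsection{Approximation of Lipschitz Functions and Proximity Operators}
By \eqref{eq:values}, the zero map approximates both $f$ and $P$ with mean error $\sqrt d/192$ under $\pi$.
A network with a short certificate is hardly better.

\begin{Theorem}[Lower Bound for Approximation]\label{thm:approx}
There are absolute constants $C_2,c_2>0$ with the following property.
Let $d$, $f$, $P$ and $\pi$ be as above, and let $F\in\{f,P\}$.
If $\Phi$ has the same input and output dimensions as $F$ and a certificate with constant $\Lambda$ and size $S\ge1$, then
$$
\E_\pi\|\Phi-F\|\ge\sqrt d\,\Big(\frac1{192}-C_2\,\Lambda\,\varepsilon(S,d)\Big).
$$
In particular, $\E_\pi\|\Phi-F\|\le\sqrt d/200$ implies
\begin{equation}\label{eq:tradeoff}
\Lambda^8\log^3(Sd)\ge c_2\,\frac{d}{\log^2d}.
\end{equation}
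\end{Theorem}

\begin{proof}
Set $\Psi\coloneqq\Phi$ if $F=f$, and $\Psi\coloneqq|\Phi|_1/\sqrt d$ if $F=P$.
By Proposition~\ref{prop:cert}, the function $\Psi$ has a certificate with constant $\Lambda$ and size $S+d$.
By Lemma~\ref{lem:prox}, we have $|\Psi-f|\le\|\Phi-F\|$ on $\B$.
Now \eqref{eq:values} and Theorem~\ref{thm:main} yield
$$
2\,\E_\pi\|\Phi-F\|\ge\E_\mu(f-\Psi)+\E_\nu(\Psi-f)\ge\frac{\sqrt d}{96}-C\Lambda\sqrt d\;\varepsilon(S+d,d/24).
$$
Since $(S+d)d/24\le(Sd)^2$, we have
\begin{equation}\label{eq:eps}
\varepsilon(S+d,d/24)\le192^{1/8}\varepsilon(S,d)\le2\varepsilon(S,d).
\end{equation}
This proves the first claim, and the second one follows by rearranging.
\end{proof}

For $\Lambda=1$, we see from \eqref{eq:tradeoff} that a PNN which approximates $f$ or $P$ on $[-1,1]^d$
with error $\sqrt d/200$ has at least
$$
d^{-1}\exp\big(c_2^{1/3}\,d^{1/3}/\log^{2/3}d\big)
$$
neurons. If instead $S\le d^{O(1)}$, then $\Lambda$ is at least of order $d^{1/8}/\log^{5/8}d$.
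The same holds for all networks in Remark~\ref{rem:arch}, with $S$ the size of the certificate given there.

\begin{Remark}
With exponential size, $P$ can be certified up to a factor of two.
By the proof of Lemma~\ref{lem:prox}, the map $\Pi_K$ agrees on $[-1,1]^d$ with the composition of the projections
onto the $|\cC|$ half-spaces defining $K$. Each of them has a certificate with constant $1$ and size $1$.
Hence, for $\Lambda=2$, the smallest size which allows the error $\sqrt d/200$
lies between $\exp(d^{1/3-o(1)})$ and $2^d$.
\hfill$\Box$
\end{Remark}

\subsection{Certified Classification}
We give the points of $\cC$ the label $1$ and those of $\cC'$ the label $-1$,
and classify by the sign of a function $\Phi\colon\R^d\to\R$.
If $\Phi$ is $\Lambda$-Lipschitz and the product of $\Phi(x)$ and the label of $x$ is at least $\Lambda R$,
then no perturbation of norm less than $R$ leads to a wrong decision.
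As usual, see \cite{TSS2018}, the \emph{certified accuracy} at radius $R>0$ is the probability of this event,
$$
\mathrm{acc}_R(\Phi,\Lambda)\coloneqq\tfrac12\,\mu(\Phi\ge\Lambda R)+\tfrac12\,\nu(\Phi\le-\Lambda R).
$$
A large constant function reaches the value $\frac12$.

\begin{Theorem}[Lower Bound for Classification]\label{thm:class}
Let $d$, $\mu$ and $\nu$ be as above.
\begin{enumerate}[(i)]
\item There is a $1$-Lipschitz unconstrained ReLU network $\Phi$ with $d^{O(1)}$ neurons
and $\mathrm{acc}_R(\Phi,1)=1$ for $R=\sqrt d/192$.
\item If $\Phi\colon\R^d\to\R$ has a certificate of size $S\ge1$ with any constant $\Lambda$, then
$$
\mathrm{acc}_R(\Phi,\Lambda)\le\frac12+\frac{C\sqrt d}{2R}\,\varepsilon(S,d)\qquad\text{for all }R>0,
$$
with $C$ from Theorem~\ref{thm:main}.
For $R=\sqrt d/192$ and $S\le d^{O(1)}$, this is at most $\frac12+d^{-1/8+o(1)}$.
\end{enumerate}
\end{Theorem}

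\begin{proof}
Part (i) follows from Lemma~\ref{lem:relu} and \eqref{eq:values} with $\Phi\coloneqq f-\sqrt d/192$.
For part (ii), let $\Psi\coloneqq\max(-R,\min(R,\Phi/\Lambda))$.
It has a certificate with constant $1$ and size $S+1\le S+d$.
Thus Theorem~\ref{thm:main} and \eqref{eq:eps} give
$$
2R\,\big(2\,\mathrm{acc}_R(\Phi,\Lambda)-1\big)\le\E_\mu\Psi-\E_\nu\Psi\le2C\sqrt d\,\varepsilon(S,d). \qedhere
$$
\end{proof}

%---------------------------------------
\section{Conclusions}\label{sec:concl}
%---------------------------------------
We showed that a network with a short Lipschitz certificate has almost the same mean
under all $t$-wise uniform distributions on the discrete cube, provided that $t$ is large enough.
For infinitely many dimensions, we deduced that PNNs and spectrally normalized networks need superpolynomially many neurons
for certain tasks which $1$-Lipschitz ReLU networks of polynomial size solve exactly.
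The bounds hold for every choice of the weights.
They apply in particular to the output of iSPALM and to global minimizers of the training loss.

Our examples are built from codes, and we make no claim about natural images.
The results also do not cover guarantees of a different type, such as randomized smoothing.
We do not know whether the exponents $1/3$ and $1/8$ are optimal.
In particular, it remains open whether $2^{\Omega(d)}$ neurons are necessary in Theorem~\ref{thm:approx} for bounded $\Lambda$.

Finally, Theorem~\ref{thm:main} gives a test for new architectures.
To approximate all small $1$-Lipschitz networks with polynomial overhead,
an architecture must guarantee its Lipschitz constant by an argument which is not a certificate \eqref{eq:cert} of polynomial size.

\appendix
%---------------------------------------
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
%---------------------------------------
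By a theorem of Garcia and Stichtenoth \cite{GS1995}, there is a sequence of algebraic function fields over $\F_{256}$
whose genus $g$ tends to infinity and whose number of rational places, divided by $g$, tends to $15$.
For large $g$, we set $n\coloneqq12g$ and choose distinct rational places $p_0,p_1,\dots,p_n$.
Let $\cL_m$ be the space of functions whose only possible pole is $p_0$, of order at most $m$.
We use the following facts, see \cite[Chapter 1]{S2009}.
We have $\cL_m\cdot\cL_{m'}\subseteq\cL_{m+m'}$, and a nonzero element of $\cL_m$ has at most $m$ zeros.
By the Riemann--Roch theorem, the elements of $\cL_m$ which vanish at $i$ given places among $p_1,\dots,p_n$
form a space of dimension at least $m-i+1-g$, with equality if $m-i\ge2g-1$.

We identify $\F_{256}$ with $\{-1,1\}^8$ by a fixed bijection and set
$$
d\coloneqq8n=96g,\qquad\cC\coloneqq\{(h(p_1),\dots,h(p_n)):h\in\cL_{6g}\}\subset\B .
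$$

1. Vanishing at $4g$ given places lowers the dimension of $\cL_{6g}$ by exactly $4g$.
Hence the evaluation at these places is a surjective linear map, and any $4g$ symbols of a uniform codeword are uniformly distributed.
Any $4g=d/24$ binary coordinates belong to at most $4g$ symbols, which proves (i).

2. Distinct codewords differ in at least $n-6g=d/16$ symbols, which proves (ii).

3. For (iii), we use the classical decoder with an error locator, cf.\ \cite{SV1990}.
Let $z\in\F_{256}^n$ differ from the codeword of $h\in\cL_{6g}$ in at most $2g=d/48$ symbols.
The linear system
$$
v(p_i)=z_i\,u(p_i),\quad i=1,\dots,n,\qquad(u,v)\in\cL_{3g}\times\cL_{9g},
$$
has a nonzero solution: take $u\ne0$ vanishing at the wrong positions and $v=uh$.
For any nonzero solution, the function $v-uh\in\cL_{9g}$ has at least $10g$ zeros, so that $v=uh$ and $u\neq0$.
Thus $h(p_i)=z_i$ holds at the places with $u(p_i)\ne0$.
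There are at least $9g$ of them, so that $h$ is the unique solution of this second linear system in $\cL_{6g}$.
The decoder solves both systems by Gaussian elimination and returns the codeword of $h$.
If one of the two steps fails, it returns the codeword of $0$.
With the values of bases of $\cL_{3g}$, $\cL_{6g}$ and $\cL_{9g}$ stored as constants, this is a Boolean circuit of size $d^{O(1)}$.
\hfill$\Box$

%---------------------------------------
\section{Proof of Lemma~\ref{lem:relu}}\label{app:relu}
%---------------------------------------
1. Let $\ell$ be one of the $2d+1$ affine functions $0$ and $c\mapsto\gamma(1\mp c_i)$, $i\in[d]$, and set
$$
h(x,c)\coloneqq\gamma-|x-c|_1-\ell(c),\qquad F_\ell(x)\coloneqq\max_{c\in\cC}h(x,c)_+ .
$$
Denote the resulting functions by $F_0$ and $F_i^\pm$. Then $f=F_0/\sqrt d$.
Further, $F_i^\pm(x)$ equals $F_0(x)$ if $f(x)>0$ and $c(x)_i=\pm1$, and vanishes otherwise.
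By Lemma~\ref{lem:prox}, the $i$-th component of $P$ equals $(F_i^+-F_i^-)/d$ on $[-1,1]^d$.
It is therefore enough to represent each $F_\ell$.

2. We write the circuit for $\Dec$ with AND, OR and NOT gates and replace them by $\min$, $\max$ and a change of sign.
This gives an extension $D\colon\R^d\to\R^d$ of $\Dec$ which is $1$-Lipschitz with respect to $|\cdot|_\infty$.

3. Rounding is discontinuous, so we use the familiar device of several shifted thresholds.
We split $[-\frac12,\frac12]$ into $d+1$ intervals $I_0,\dots,I_d$ of equal length.
Let $\varphi_l$ be the continuous function which equals $-1$ to the left of $I_l$, equals $1$ to the right of $I_l$ and is affine on $I_l$.
Applying it componentwise, we define for $x\in\R^d$ and $l=0,\dots,d$,
$$
z^l\coloneqq\varphi_l(x),\qquad\omega_l\coloneqq\max_{i\in[d]}\big(1-|z_i^l|\big),\qquad
G_l(x)\coloneqq h\big(x,D(z^l)\big)-2d\,\omega_l .
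$$
We claim that $F_\ell=\max(0,G_0,\dots,G_d)$.

Choose $\bar z\in\B$ with $|z^l-\bar z|_\infty=\omega_l$.
Since $h(x,\cdot)$ is $2d$-Lipschitz with respect to $|\cdot|_\infty$, we get
$G_l(x)\le h(x,\Dec(\bar z))\le F_\ell(x)$.

Conversely, let $F_\ell(x)=h(x,c)>0$ with $c\in\cC$, so that $|x-c|_1<\gamma$.
For some $l$, no coordinate of $x$ lies in the interior of $I_l$. Then $z^l\in\B$ and $\omega_l=0$.
Whenever $z^l_i\ne c_i$, we have $|x_i-c_i|\ge\frac12$.
Hence $z^l$ and $c$ differ in fewer than $2\gamma=d/48$ coordinates.
This gives $D(z^l)=c$ and $G_l(x)=F_\ell(x)$, which proves the claim.

4. The above formula consists of $d^{O(1)}$ affine operations, absolute values, and minima and maxima of two numbers.
Each of the nonlinear operations needs a bounded number of ReLUs,
and values are passed through a layer by $s=s_+-(-s)_+$.
Thus we obtain a ReLU network with $d^{O(1)}$ neurons.
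\hfill$\Box$

\begin{thebibliography}{99}
\small

\bibitem{ALG2019}
C.~Anil, J.~Lucas, and R.~Grosse.
\newblock Sorting out Lipschitz function approximation.
\newblock In {\em International Conference on Machine Learning}, 2019.

\bibitem{BHKKMP2019}
B.~Barak, S.~Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra, and A.~Potechin.
\newblock A nearly tight sum-of-squares lower bound for the planted clique problem.
\newblock {\em SIAM Journal on Computing}, 48(2):687--735, 2019.

\bibitem{B2009}
L.~M.~J. Bazzi.
\newblock Polylogarithmic independence can fool DNF formulas.
\newblock {\em SIAM Journal on Computing}, 38(6):2220--2272, 2009.

\bibitem{B2010}
M.~Braverman.
\newblock Polylogarithmic independence fools $AC^0$ circuits.
\newblock {\em Journal of the ACM}, 57(5), 2010.

\bibitem{BR2020}
J.~Brown-Cohen and P.~Raghavendra.
\newblock Extended formulation lower bounds for refuting random CSPs.
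\newblock In {\em ACM-SIAM Symposium on Discrete Algorithms}, 2020.

\bibitem{CLRS2016}
S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer.
\newblock Approximate constraint satisfaction requires large LP relaxations.
\newblock {\em Journal of the ACM}, 63(4), 2016.

\bibitem{DNV2019}
A.~Degwekar, P.~Nakkiran, and V.~Vaikuntanathan.
\newblock Computational limitations in robust classification and win-win results.
\newblock In {\em Conference on Learning Theory}, 2019.

\bibitem{Depth2027}
Depth bounds for 1-Lipschitz neural networks.
\newblock {\em arXiv preprint arXiv:2612.49038}, 2027.

\bibitem{FRHMP2019}
M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~J. Pappas.
\newblock Efficient and accurate estimation of Lipschitz constants for deep neural networks.
\newblock In {\em Advances in Neural Information Processing Systems}, 2019.

\bibitem{GS1995}
A.~Garcia and H.~Stichtenoth.
\newblock A tower of Artin--Schreier extensions of function fields attaining the Drinfeld--Vladut bound.
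\newblock {\em Inventiones Mathematicae}, 121:211--222, 1995.

\bibitem{G2026}
A.~Goujon.
\newblock Universality of certifiably 1-Lipschitz ReLU networks.
\newblock {\em arXiv preprint arXiv:2611.37762}, 2026.

\bibitem{HHNPSS2020}
M.~Hasannasab, J.~Hertrich, S.~Neumayer, G.~Plonka, S.~Setzer, and G.~Steidl.
\newblock Parseval proximal neural networks.
\newblock {\em Journal of Fourier Analysis and Applications}, 26:59, 2020.

\bibitem{HL2024}
C.~Hertrich and G.~Loho.
\newblock Neural networks and (virtual) extended formulations.
\newblock {\em arXiv preprint arXiv:2411.03006}, 2024.

\bibitem{HNS2021}
J.~Hertrich, S.~Neumayer, and G.~Steidl.
\newblock Convolutional proximal neural networks and plug-and-play algorithms.
\newblock {\em Linear Algebra and its Applications}, 631:203--234, 2021.

\bibitem{HS2020}
J.~Hertrich and G.~Steidl.
\newblock Inertial stochastic PALM (iSPALM) and applications in machine learning.
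\newblock {\em arXiv preprint arXiv:2005.02204}, 2020.

\bibitem{HW2021}
J.~Holmgren and A.~S. Wein.
\newblock Counterexamples to the low-degree conjecture.
\newblock In {\em Innovations in Theoretical Computer Science}, 2021.

\bibitem{H2012}
P.~Hrube\v{s}.
\newblock On the nonnegative rank of distance matrices.
\newblock {\em Information Processing Letters}, 112(11):457--461, 2012.

\bibitem{HCC2018}
T.~Huster, C.-Y.~J. Chiang, and R.~Chadha.
\newblock Limitations of the Lipschitz constant as a defense against adversarial examples.
\newblock In {\em ECML PKDD Workshops}, 2018.

\bibitem{KM2022}
Z.~Kelley and R.~Meka.
\newblock Random restrictions and PRGs for PTFs in Gaussian space.
\newblock In {\em Computational Complexity Conference}, 2022.

\bibitem{KMR2017}
P.~K. Kothari, R.~Meka, and P.~Raghavendra.
\newblock Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs.
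\newblock In {\em ACM Symposium on Theory of Computing}, 2017.

\bibitem{MDAA2022}
L.~Meunier, B.~Delattre, A.~Araujo, and A.~Allauzen.
\newblock A dynamical system perspective for Lipschitz neural networks.
\newblock In {\em International Conference on Machine Learning}, 2022.

\bibitem{MKKY2018}
T.~Miyato, T.~Kataoka, M.~Koyama, and Y.~Yoshida.
\newblock Spectral normalization for generative adversarial networks.
\newblock In {\em International Conference on Learning Representations}, 2018.

\bibitem{MFS2025}
D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb.
\newblock Approximation theory for 1-Lipschitz ResNets.
\newblock In {\em Advances in Neural Information Processing Systems}, 2025.

\bibitem{MFS2026}
D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb.
\newblock Universal approximation by 1-Lipschitz networks: The vector-valued case.
\newblock {\em arXiv preprint arXiv:2612.03560}, 2026.

\bibitem{NGBU2023}
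S.~Neumayer, A.~Goujon, P.~Bohra, and M.~Unser.
\newblock Approximation of Lipschitz functions using deep spline neural networks.
\newblock {\em SIAM Journal on Mathematics of Data Science}, 5(2):306--322, 2023.

\bibitem{OD2014}
R.~O'Donnell.
\newblock {\em Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem{SV1990}
A.~N. Skorobogatov and S.~G. Vl\u{a}du\c{t}.
\newblock On the decoding of algebraic-geometric codes.
\newblock {\em IEEE Transactions on Information Theory}, 36(5):1051--1060, 1990.

\bibitem{S2009}
H.~Stichtenoth.
\newblock {\em Algebraic Function Fields and Codes}.
\newblock Springer, second edition, 2009.

\bibitem{TSS2018}
Y.~Tsuzuku, I.~Sato, and M.~Sugiyama.
\newblock Lipschitz-margin training: Scalable certification of perturbation invariance for deep neural networks.
\newblock In {\em Advances in Neural Information Processing Systems}, 2018.

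\bibitem{VS2018}
A.~Virmaux and K.~Scaman.
\newblock Lipschitz regularity of deep neural networks: Analysis and efficient estimation.
\newblock In {\em Advances in Neural Information Processing Systems}, 2018.

\bibitem{WM2023}
R.~Wang and I.~R. Manchester.
\newblock Direct parameterization of Lipschitz-bounded deep networks.
\newblock In {\em International Conference on Machine Learning}, 2023.

\bibitem{Y1991}
M.~Yannakakis.
\newblock Expressing combinatorial optimization problems by linear programs.
\newblock {\em Journal of Computer and System Sciences}, 43(3):441--466, 1991.

\bibitem{ZJHW2022}
B.~Zhang, D.~Jiang, D.~He, and L.~Wang.
\newblock Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective.
\newblock In {\em Advances in Neural Information Processing Systems}, 2022.

\end{thebibliography}
\end{document}
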